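# Optimal First-Order Complexity of Constrained Nonlinear Optimization at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of functions and gradients are needed to bring the KKT residuals of the $\ell_1$ penalty function below $\epsilon$ when no constraint qualification is assumed. Wang, Zhang, Wang and Rong proved the bound $O(\epsilon^{-2})$. For Lipschitz continuous Hessians we obtain every exponent larger than $7/4$, with polynomial dependence on the number $m$ of constraints and no dependence on the dimension. For fixed $m$ the bound is $\epsilon^{-7/4}$ up to logarithms. We also prove that every deterministic method needs $\Omega(\epsilon^{-7/4})$ evaluations, even with a single constraint and bounds on arbitrarily many derivatives. Thus $7/4$ is the optimal exponent at every order of smoothness from the second on, whereas the unconstrained exponent drops to $5/3$ at the third.

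**Keywords:** nonlinear optimization, exact penalty functions, first-order methods, worst-case complexity, lower bounds

## 1. Introduction

The complexity of first-order methods for unconstrained nonconvex optimization is now well understood. With Lipschitz gradients, finding an $\epsilon$-stationary point takes $\Theta(\epsilon^{-2})$ evaluations [4]. The cost falls to $O(\epsilon^{-7/4})$ with Lipschitz Hessians [3, 11], and to $O(\epsilon^{-5/3}\log(1/\epsilon))$ with Lipschitz third derivatives [3]. Zhou [16] showed that both exponents are sharp.

Less is known for general nonlinear constraints. Exact penalty and prox-linear methods need $O(\epsilon^{-2})$ evaluations for a fixed penalty parameter [5, 6]. Wang, Zhang, Wang and Rong [14] proved this order for the optimality, feasibility and complementarity residuals of an inexact penalty method. Li and Milz [10] obtain the same order for Fritz John residuals. The faster rates we know of require more. Hinder and Ye [7] use second derivatives. Jiang et al. [8] reach $O(\epsilon^{-7/4})$ with gradients only, but assume inequality constraints, a strictly feasible start and linearly independent active gradients.

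The purpose of this paper is to determine the optimal exponent in the setting of [14]. Equality and inequality constraints may be nonconvex, their gradients may be degenerate, and the problem may be infeasible.

### 1.1 Contributions

First, we improve the complexity theorem of [14, §3.3]. With Lipschitz Hessians and any integer $q\ge1$, our method needs
$$\tilde O\big((m+1)^{3q+18}\,\epsilon^{-7/4-3/q}\big)$$
evaluations, where $\tilde O$ hides logarithms (Theorem 3.7). This gives $\epsilon^{-7/4-o(1)}$ whenever $m=\epsilon^{-o(1)}$. All four residuals of [14] can be made small at one point (Corollary 3.8). By [4], some assumption beyond bounded Hessians is necessary for any improvement of the exponent.

Second, we prove that further smoothness does not help. The bound $\Omega(\epsilon^{-7/4})$ holds with one quadratic constraint and an objective of any prescribed smoothness (Theorem 4.2). This cannot follow from unconstrained lower bounds, since the same objectives are handled without the constraint in $\tilde O(\epsilon^{-5/3})$ evaluations.

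Our method differs from that of [14], and we count only evaluations. Its auxiliary steps integrate over multipliers and minimize a stored nonconvex model. We do not bound their arithmetic cost.

Several tools come from earlier work. Multipliers of bounded index appear in Arutyunov's optimality conditions [1]. Xu [15] used cutting planes on the multipliers of a few convex constraints. Cuts near a centroid and exponential densities follow [2, 9]. The determinant argument in Lemma 3.2 is the one used for the eluder dimension [13]. The lower bound uses the zero-chain method of [4] and, as in [16], quadratic chains that delay information.

### 1.2 Organization

The method is described in §2 and analyzed in §3. The lower bound is proved in §4, and §5 concludes.

## 2. A Framework of Accelerated First-Order Methods

Consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\qquad c_i(x)\le0\ (i\in\mathcal I),$$
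with $m=|\mathcal E|+|\mathcal I|\ge1$. Let $v=\sum_{\mathcal E}|c_i|+\sum_{\mathcal I}(c_i)_+$ and $\Lambda=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I}$. For $\rho\in(0,1]$ put
$$\mathcal L(x,\lambda)=\rho f(x)+\langle\lambda,c(x)\rangle,\qquad \phi(x)=\rho f(x)+v(x)=\max_{\lambda\in\Lambda}\mathcal L(x,\lambda).$$
In the Euclidean norm, the residuals of [14] are
$$E_{opt}(x,\lambda,\rho)=\|\nabla\mathcal L(x,\lambda)\|,\quad E_{fea}(x,\nu)=E_{opt}(x,\nu,0),\quad E_c(x,\lambda)=v(x)-\langle\lambda,c(x)\rangle .$$
Note that $E_c=\phi-\mathcal L$. A pair $(x,\lambda)\in\mathbb R^n\times\Lambda$ is *$\epsilon$-stationary* if $E_{opt}\le\epsilon$ and $E_c\le\epsilon$.

An *evaluation* returns $f$, all $c_i$ and their gradients at one point. Derivatives refer to the primal variable, $\mathbb B_r$ is the closed ball of radius $r$ about $0$, and $C$ denotes absolute constants.

**Assumption 2.1.** There are $L,G\ge1$ with the following properties. For all $\rho\in(0,1]$ and $\lambda\in\Lambda$, the Hessian $\nabla^2\mathcal L(\cdot,\lambda)$ is $L$-Lipschitz and has norm at most $L$. For the $\rho$ in use, $\phi(x^0)-\inf\phi\le\Delta<\infty$, and
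$$\|\nabla f\|+\sum_i(|c_i|+\|\nabla c_i\|)\le G\quad\text{on }\{\phi\le\phi(x^0)\}.$$

Given $\epsilon\in(0,1]$ and an integer $q\ge1$, set
$$\kappa=\sqrt{L/\epsilon},\qquad \Gamma=128G\kappa/\epsilon,\qquad \theta=\min\{\tfrac12,\kappa^{-1/(2q)}\},\qquad N_q=\tbinom{m+q}{m}.$$
For a sufficiently large absolute constant $C_0$, let $P$ be the least positive integer with
$$P\ge C_0(m+1)^3\theta^{-2}\sqrt{N_q}\,\log(P\Gamma).\tag{1}$$
The remaining parameters are
$$\omega=\frac1{8P},\quad \delta=\frac\omega8,\quad \chi=\frac{\omega^2}{320},\quad \tau=\frac{256m\chi}{\theta^2},\quad k_0=2m+2,\quad k=4(m+1)^2 .$$

### 2.1 Subproblems

Each subproblem has the form
$$Q(d,\lambda)=b(\lambda)+\langle g(\lambda),d\rangle+\tfrac12\langle d,H(\lambda)d\rangle,\qquad \psi(d)=\max_{\lambda\in\Lambda}Q(d,\lambda),$$
where $b$, $g$ and the symmetric matrix $H$ are affine in $\lambda$. It is *admissible* if $\max_\Lambda b=0$ and if $b\ge-P\Gamma$, $\|g\|\le\Gamma$ and $\|H\|\le\kappa$ on $\Lambda$. The maps $b$ and $g$ are known. A *product* with a vector $w$ reveals the map $\lambda\mapsto H(\lambda)w$.

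The subproblem solver must return one of the following.

- **(D)** A point $d\in\mathbb B_2$ with $\psi(d)\le-\delta$.
- **(S)** A pair $(d,\lambda)\in\mathbb B_2\times\Lambda$ with $\|\nabla Q(d,\lambda)\|\le1$ and $\psi(d)-Q(d,\lambda)\le5\kappa$.

**Algorithm 1.** Set $r=1/(32\kappa\sqrt P)$ and $x=x^0$. Repeat the following steps.

1. Set $b=\frac2{\epsilon r}(\mathcal L(x,\cdot)-\phi(x))$ and $g=\frac2\epsilon\nabla\mathcal L(x,\cdot)$. Let $H$ be the finite-difference approximation of $H^x=\frac{2r}\epsilon\nabla^2\mathcal L(x,\cdot)$ from Lemma 3.6.
2. Apply Algorithm 2 below. In case (D), set $x\leftarrow x+rd$. In case (S), return $(x+rd,\lambda)$.

For a subspace $V$, let $\operatorname{ind}_V(\lambda,s)$ be the number of eigenvalues less than $-s$ of the compression of $H(\lambda)$ to $V$. This index is nondecreasing in $V$, nonincreasing in $s$, and lower semicontinuous in $(\lambda,s)$. For convex weights $p_i$,
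$$\operatorname{ind}_V\Big(\sum p_i\lambda_i,\sum p_is_i\Big)\le\sum\operatorname{ind}_V(\lambda_i,s_i).\tag{2}$$
To see this, intersect the subspaces on which the forms $H(\lambda_i)+s_iI$ are nonnegative.

Let $Y=\operatorname{span}\{g(\lambda)-g(\lambda'):\lambda,\lambda'\in\Lambda\}$, so $\dim Y\le m$. Let $\Pi$ be the orthogonal projector onto $Y^\perp$. Given $d\in\mathbb B_1$ and $\lambda\in\Lambda$, write $h=\nabla Q(d,\lambda)$ and $H=H(\lambda)$, and define
$$\mathcal K_j=\sum_{i=0}^j(\Pi H)^i\big(\operatorname{span}\{\Pi h\}+\Pi HY\big),\qquad S(d,\lambda)=Y\oplus\mathcal K_{T+3}.$$
Here $T=\lceil C_1k\sqrt\kappa\log\Gamma\rceil$, with the absolute constant $C_1$ fixed in the next proof. By (1), $\dim S(d,\lambda)\le P\sqrt\kappa$.

**Lemma 2.2.** *Let $S=S(d,\lambda)$ and suppose $\operatorname{ind}_S(\lambda,1)\le k$. The products with a basis of $S$ determine one of the following:*

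*(i) a vector $w\in Y^\perp\cap\mathbb B_1$ with $\|h+Hw\|\le1$;*

*(ii) a vector $u\in S\cap\mathbb B_1$ with $\|\Pi Hu\|\le2$ and $\langle h,u\rangle\ge\frac12$.*

*Proof.* Let $\hat H$ and $A$ be the compressions of $H$ to $S$ and to $\mathcal K_{T+3}$. We first approximate $(A^2+I)^{-1}$ by a polynomial in $A$.

Let $t_j$ be the at most $k$ eigenvalues of $A$ below $-1$. Let $a$ map $[-1,\kappa]$ affinely onto $[-1,1]$, and let $\mathsf T_s$ be the Chebyshev polynomial of degree $s$. With $\mathrm i^2=-1$, set
$$R(t)=\frac{\mathsf T_s(a(t))}{\mathsf T_s(a(\mathrm i))}\prod_j\frac{t-t_j}{\mathrm i-t_j}.$$
The point $a(\mathrm i)$ lies on the ellipse with foci $\pm1$ and semimajor axis
$$\frac{\sqrt2+\sqrt{\kappa^2+1}}{\kappa+1}\ge1+\frac1{5\kappa}.$$
Hence $2|\mathsf T_s(a(\mathrm i))|\ge(1+\frac1{2\sqrt\kappa})^s-1$. Each factor of the product has modulus at most $2\kappa$ on $[-\kappa,\kappa]$. For $s=T-k$ and large $C_1$, we therefore have $|R|\le1/(16\Gamma^4)$ on the spectrum of $A$.

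Since $R(\mathrm i)=1$, the function $\pi(t)=\operatorname{Im}\frac{1-R(t)}{t-\mathrm i}$ is a real polynomial of degree at most $T$. On the spectrum of $A$ it differs from $1/(t^2+1)$ by at most $1/(16\Gamma^4)$.

Let $w^*$ minimize $\|h+\hat Hw\|^2+\|w\|^2$ over $\mathcal K_{T+3}$. Then $\Pi\hat H(h+\hat Hw^*)+w^*=0$. The $Y$-component $y$ of $h+\hat Hw^*$ satisfies $\|y\|\le\|h\|\le2\Gamma$, and
$$(A^2+I)w^*=p:=-A\Pi h-\Pi Hy\in\mathcal K_1,\qquad\|p\|\le4\Gamma^2 .$$
Put $w=\pi(A)p\in\mathcal K_{T+1}$ and $z=h+Hw\in Y\oplus\mathcal K_{T+2}$. The maps $H$ and $\hat H$ agree on $w$ and $z$, so
$$\|\Pi Hz+w\|\le(\kappa^2+1)\|w-w^*\|\le\tfrac12 .$$
Let $\sigma^2=\|z\|^2+\|w\|^2$. If $\sigma\le1$, then (i) holds. Otherwise $u=z/\sigma$ satisfies (ii), because $\|\Pi Hz\|\le\sigma+\frac12$ and
$$\langle h,z\rangle=\|z\|^2-\langle w,\Pi Hz\rangle\ge\sigma^2-\sigma/2.\qquad\blacksquare$$

### 2.2 Multiplier set update

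The solver keeps a subspace $V$ on which all products are known, and it discards multipliers of large index. Define
$$K(V)=\operatorname{conv}\{\lambda\in\Lambda:\operatorname{ind}_V(\lambda,\omega)\le2k_0\},\qquad \Phi_V(d)=\tau\log\Big(\frac1{\operatorname{vol}\Lambda}\int_{K(V)}e^{Q(d,\lambda)/\tau}\,d\lambda\Big),$$
with $\log0=-\infty$. The compact set $K(V)$ and the potential $\Phi_V$ can only decrease as $V$ grows. Carathéodory's theorem and (2) give
$$\operatorname{ind}_V(\lambda,1)\le k\quad\text{for all }\lambda\in K(V).\tag{3}$$

The solver works in rounds. Suppose a round starts at $(d^\circ,V^\circ)$ with finite potential. Let $\mu$ be the probability measure on $K(V^\circ)$ with density proportional to $e^{Q(d^\circ,\lambda)/\tau}$. Let $\bar\lambda$ and $\Sigma$ be its mean and covariance, and put
$$\lambda(\xi)=\bar\lambda+\tfrac14\Sigma^{1/2}\xi,\qquad\mathcal P_t=\{\lambda(\xi):\|\xi\|_1\le t\}.$$

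**Lemma 2.3.** *The following statements hold.*

*(i) Every closed half-space meeting $\mathcal P_1$ has $\mu$-measure at least $1/10$. In particular, $\mathcal P_1\subseteq K(V^\circ)$.*

*(ii) If $\|z\|\le\frac12$, then $\log\mathbb E_\mu\exp\langle z,\Sigma^{-1/2}(\lambda-\bar\lambda)\rangle\le4\|z\|^2$.*

*(iii) $Q(d^\circ,\bar\lambda)\ge\Phi_{V^\circ}(d^\circ)$.*

*Proof.* The component $X$ of $\Sigma^{-1/2}(\lambda-\bar\lambda)$ along any unit vector is log-concave, with mean $0$ and variance $1$. By [12, §5], such a variable has density at most $1$, satisfies $\Pr(X\ge0)\ge1/e$, and satisfies $\Pr(|X|>t)\le e^{1-t}$.

Thus $\Pr(X\ge\frac14)\ge\frac1e-\frac14>\frac1{10}$. With the separation theorem this gives (i). The tail bound gives $\mathbb E|X|^j\le e\,j!$. For $0\le s\le\frac12$ we get
$$\mathbb Ee^{sX}\le1+\frac{s^2}2+\frac{es^3}{1-s}\le1+4s^2,$$
which proves (ii). The difference of the two sides of (iii) is $\tau$ times the relative entropy of $\mu$ with respect to the uniform measure on $\Lambda$, so it is nonnegative. ∎

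**Algorithm 2.** Start with $d=0$ and $V=\{0\}$.

1. While $\Phi_V(d)>-2\delta$, perform a round. Set $(d^\circ,V^\circ)=(d,V)$, let $U$ be a matrix with no columns, and repeat (a)–(c).
   - **(a)** Find $\lambda\in\mathcal P_\theta$ minimizing $\|U^T\nabla Q(d,\lambda)\|_\infty$. The value is $0$ if $U$ is empty.
   - **(b)** If the value exceeds $\omega$, linear programming duality gives $a$ with $\|a\|_1\le1$ and $\langle\nabla Q(d,\lambda'),Ua\rangle\le-\omega$ for all $\lambda'\in\mathcal P_\theta$. Move $d$ along $Ua$ with stepsize $\omega/\kappa$. If $\Phi_{V^\circ}(d)$ reaches $\Phi_{V^\circ}(d^\circ)-\chi$ on the way, stop at the first such point and end the round.
   - **(c)** If the value is at most $\omega$, set $V\leftarrow V+S(d,\lambda)$. If now $\mathcal P_1\not\subseteq K(V)$, reset $d\leftarrow d^\circ$ and end the round. Otherwise Lemma 2.2 applies, by (3). In case (i), record the *candidate* $(d+w,\lambda)$ and go to Step 2. In case (ii), append $u$ to $U$.
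2. Minimize $\psi$ over $V\cap\mathbb B_2$. Return the minimizer if its value is at most $-\delta$. Otherwise return the candidate.

## 3. Convergence Analysis

We first bound the work for one admissible subproblem. We then transfer the bound to the KKT residuals and the constraint violation.

### 3.1 Worst-case complexity for a single subproblem

Within a round, let $t$ be the sum of the stepsizes used so far. Define $\alpha\in\mathbb R$ and $z\in\mathbb R^m$ by
$$Q(d,\lambda)-Q(d^\circ,\lambda)=\alpha+\langle z,\Sigma^{-1/2}(\lambda-\bar\lambda)\rangle .$$

**Lemma 3.1.** *Throughout a round, $t\le\omega/160$ and*
$$\Phi_{V^\circ}(d)-\Phi_{V^\circ}(d^\circ)\le\min\{0,\alpha+\chi\}.\tag{4}$$
*There are at most $640P$ rounds, and $d$ stays in $V\cap\mathbb B_1$.*

*Proof.* We have $\|Ua\|\le1$, and stepsizes are at most $\omega/\kappa$. Hence $Q(d,\lambda)-Q(d^\circ,\lambda)\le-\omega t/2$ on $\mathcal P_\theta$, that is,
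$$\alpha+\tfrac\theta4\|z\|_\infty\le-\omega t/2 .$$
Let $\zeta=\theta\tau/(32\sqrt m)$. As long as $\|z\|\le\zeta$, Lemma 2.3(ii) gives
$$\Phi_{V^\circ}(d)-\Phi_{V^\circ}(d^\circ)\le\alpha+\frac{4\|z\|^2}\tau\le-\frac{\omega t}2-\frac{\theta\|z\|}{8\sqrt m}.$$
The right side is at most $-\chi$ if $\|z\|=\zeta$ or $t=\omega/160$. By continuity, neither value is exceeded during the round. Since $4\zeta^2/\tau=\chi$, (4) follows.

A round ending in (b) lowers the potential by at least $\chi$. In a round ending in (c), some closed half-space meets $\mathcal P_1$ and misses $K(V)$. By Lemma 2.3(i), the potential then falls by at least $\tau\log\frac{10}9\ge\chi$. The initial potential is at most $0$, so there are at most $2\delta/\chi=640P$ rounds. Their total step length is at most $640P\cdot\omega/160=\frac12$. ∎

The next lemma shows that a bounded index forces each round to be short.

**Lemma 3.2.** *A round generates fewer than $P^2$ columns.*

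*Proof.* Suppose columns $u_1,\dots,u_N$, with $N=P^2$, are generated at pairs $(d_j,\lambda_j)$, where $\lambda_j=\lambda(\xi_j)$. The matrix $M_{ij}=\langle u_i,\nabla Q(d_j,\lambda_j)\rangle$ satisfies
$$|M_{ij}|\le\omega\ \ (i<j),\qquad M_{jj}\ge\tfrac12,\qquad|M_{ij}|\le2\Gamma.\tag{5}$$
We show that $M$ is close to a matrix of small rank, and that this contradicts (5).

*Splitting the Hessians.* Work in $W=\operatorname{span}\{u_i\}$. Write the compression of $H(\lambda(\xi))$ to $W$ as $H_0+\sum_a\xi^aH_a$. When $u_N$ is generated, $\mathcal P_1\subseteq K(V)$. By (3), each of $H_0$ and $H_0\pm H_a$ has at most $k$ eigenvalues below $-1$.

Form $B$ from $H_0$ by replacing each eigenvalue $s$ with $\max\{s,-1\}+2$. Then
$$I\preceq B\preceq3\kappa I,\qquad B\succeq H_0+2I,\qquad H_0=B-2I+R_0,\qquad\operatorname{rank}R_0\le k .$$
Each of $B\pm H_a$ has at most $k$ negative eigenvalues. Diagonalizing $B^{-1/2}H_aB^{-1/2}$ therefore gives $H_a=S_a+R_a$, with $-B\preceq S_a\preceq B$ and $\operatorname{rank}R_a\le2k$.

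Put $S(\xi)=\sum_a\xi^aS_a$ and $R(\xi)=R_0+\sum_a\xi^aR_a$. Let $\mathcal Y$ be the sum of the ranges of $R_0,\dots,R_m$ and the projection of $Y$ onto $W$. Then $\dim\mathcal Y\le8(m+1)^3$.

*Splitting the columns.* By Lemma 2.2(ii), $(B+S(\xi_i))u_i=p_i+y_i$ with $\|p_i\|\le4$ and $y_i\in\mathcal Y$. The map $X(\xi_i)=-B^{-1}S(\xi_i)$ has operator norm at most $\theta$ for the norm $\|w\|_B=\langle w,Bw\rangle^{1/2}$. Iterating $u_i=B^{-1}(p_i+y_i)+X(\xi_i)u_i$ gives $u_i=v_i+w_i$, where
$$v_i=\sum_{l<q}X(\xi_i)^lB^{-1}y_i,\qquad\|w_i\|_B\le8+\theta^q\sqrt{3\kappa}\le10 .$$
The formula for $v_i$ is linear in $y_i$ and polynomial of degree less than $q$ in $\xi_i$. So all $v_i$ lie in one subspace $\mathcal V$ with $\dim\mathcal V\le N_q\dim\mathcal Y$.

*Approximating $M$.* By Lemma 3.1, $d_j-d^\circ=v_j'+w_j'$ with $v'_j\in\mathcal V$ and $\|w'_j\|_B\le\omega/16$. With $T_j=B-2I+S(\xi_j)$,
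$$M_{ij}=\big\langle u_i,\nabla Q(d^\circ,\lambda_j)+H(\lambda_j)v_j'+R(\xi_j)w_j'\big\rangle+\langle v_i,T_jw_j'\rangle+\langle w_i,T_jw_j'\rangle .$$
Since $-\frac32B\preceq T_j\preceq\frac32B$, the last term is at most $\omega$ in absolute value. The first two terms form a matrix $\tilde M$ of rank
$$D\le(m+1)+(m+2)\dim\mathcal V+\dim\mathcal Y\le C(m+1)^4N_q .$$

*Counting.* Let $\varphi_i$ be the rows of $\tilde M$, let $e_j$ be the coordinate vectors, and put $A_j=\frac1{16}I+\sum_{i\le j}\varphi_i\varphi_i^T$. By (5),
$$e_j^TA_{j-1}e_j\le\tfrac1{16}+4\omega^2N=\tfrac18\le\tilde M_{jj}^2 .$$
The Cauchy–Schwarz inequality gives $\varphi_j^TA_{j-1}^{-1}\varphi_j\ge1$, so $\det A_j\ge2\det A_{j-1}$. The entries of $\tilde M$ are at most $3\Gamma$ in absolute value. Hence $2^N\le(1+144N^2\Gamma^2)^D$. This means $P^2\le C(m+1)^4N_q\log(P\Gamma)$, which contradicts (1). ∎

It remains to justify discarding multipliers. The following lemma is a quantitative form of the index condition in [1].

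**Lemma 3.3.** *For every $d\in V$ there are $w\in V\cap\mathbb B_1$, $\lambda\in\Lambda$ and $s\in[0,\kappa]$ such that*
$$\psi(d+w)\le Q(d,\lambda)-s/2,\qquad\operatorname{ind}_V(\lambda,s)\le k_0 .$$

*Proof.* Let $W$ consist of the vectors in $V$ orthogonal to $\nabla Q(d,\lambda)$ for all $\lambda$. Its codimension in $V$ is at most $m+1$. For $t>0$, let $w_t$ minimize
$$F_t(w)=t\log\Big(\frac1{\operatorname{vol}\Lambda}\int_\Lambda e^{Q(d+w,\lambda)/t}\,d\lambda\Big)$$
over $W\cap\mathbb B_1$. Let $\lambda_t$ be the mean of the corresponding probability density.

The first-order conditions give $s_t\in[0,\kappa]$ with $(H(\lambda_t)+s_tI)w_t\perp W$ and $s_t(1-\|w_t\|)=0$. Arguing as in Lemma 2.3(iii),
$$F_t(w_t)\le Q(d+w_t,\lambda_t)=Q(d,\lambda_t)-s_t/2 .$$
The second derivative of $F_t$ at $w_t$ along $y\in W$ is
$$\langle y,H(\lambda_t)y\rangle+t^{-1}\operatorname{Var}\langle y,H(\lambda)w_t\rangle .$$
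The variance vanishes under $m$ linear conditions on $y$. If also $y\perp w_t$, the second-order necessary condition gives $\langle y,(H(\lambda_t)+s_tI)y\rangle\ge0$. Thus $\operatorname{ind}_V(\lambda_t,s_t)\le2m+2$.

As $t\to0$, $F_t\to\psi(d+\cdot)$ uniformly on $\mathbb B_1$. Any limit point of $(w_t,\lambda_t,s_t)$ has the required properties. ∎

**Lemma 3.4.** *Let $V$ be the final subspace, and suppose $\psi>-\delta$ on $V\cap\mathbb B_2$. The following statements hold.*

*(i) For all subspaces $V'\subseteq V$ and all $d\in\mathbb B_1$, $\max_{K(V')}Q(d,\cdot)\le\Phi_{V'}(d)+\delta$.*

*(ii) Every point $d$ visited in Step 1 satisfies $\Phi_V(d)>-2\delta$ and $\psi(d)\le\kappa$.*

*Proof.* Let $K_0=\{\lambda\in\Lambda:\operatorname{ind}_V(\lambda,\omega/2)\le k_0\}$ and $\psi_0(d)=\max_{K_0}Q(d,\cdot)$. Lemma 3.3 at $d=0$ gives $(\lambda,s)$ with
$$-\delta<Q(0,\lambda)-s/2\le-s/2 .$$
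Hence $s<\omega/2$, $\lambda\in K_0$, and $\psi_0(0)>-\delta$.

Let $t_0=\omega/(2\kappa)$. Since $\operatorname{ind}_V(\cdot,\kappa)=0$ on $\Lambda$, (2) shows that $(1-t_0)\lambda+t_0\Lambda\subseteq K(V')$. Thus $\operatorname{vol}K(V')\ge t_0^m\operatorname{vol}\Lambda$.

The oscillation of $Q(d,\cdot)$ on $\Lambda$ is at most $4P\Gamma$. Shrink $K(V')$ toward a maximizer of $Q(d,\cdot)$ by the factor $t_1=\chi/(4P\Gamma)$. Integrating over the smaller set gives
$$\max_{K(V')}Q(d,\cdot)-\Phi_{V'}(d)\le\chi+\tau m\log\frac1{t_0t_1}\le\frac{Cm^2\log(P\Gamma)}{\theta^2P}\,\delta\le\delta .$$
This proves (i).

By Lemma 3.1, the visited points, including the segments traversed, form a connected set that contains $0$ and on which $\Phi_V\le0$. At these points $Q(d,\cdot)\le\delta$ on $K(V)$, by (i). Take a visited $d$ with $\psi_0(d)\ge-\delta$, and let $\lambda_0\in K_0$ attain $\psi_0(d)$. We claim that, for $\lambda\in\Lambda$ and $s\ge0$,
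$$\operatorname{ind}_V(\lambda,s)\le k_0\quad\Longrightarrow\quad Q(d,\lambda)-s/2\le\psi_0(d).\tag{6}$$
This is clear if $s\le\omega/2$. Otherwise let $p=\omega/(2s)$. By (2), $(1-p)\lambda_0+p\lambda\in K(V)$. Hence $p\,(Q(d,\lambda)-\psi_0(d))\le2\delta=ps/2$, which is (6).

Lemma 3.3 and (6) now give $\psi_0(d)>-\delta$. So the continuous function $\psi_0$ never equals $-\delta$ on the visited set, and it therefore exceeds $-\delta$ throughout that set. By (i), $\Phi_V(d)>-2\delta$. Finally, (6) with $s=\kappa$ gives $\psi(d)\le\delta+\kappa/2\le\kappa$. ∎

**Theorem 3.5.** *For an admissible subproblem, Algorithm 2 returns (D) or (S) after at most $640P^4\sqrt\kappa$ products.*

*Proof.* By Lemmas 3.1 and 3.2, there are at most $640P$ rounds. Each has finitely many moves and at most $P^2$ enlargements of $V$. Each enlargement costs at most $P\sqrt\kappa$ products.

Suppose Step 2 does not find (D). By Lemma 3.4(ii), the condition in Step 1 never failed, so a candidate $(d+w,\lambda)$ was recorded. Its gradient has norm at most $1$. Lemma 2.3(iii) and (4) give
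$$Q(d,\bar\lambda)\ge\Phi_{V^\circ}(d^\circ)+\alpha\ge\Phi_{V^\circ}(d)-\chi\ge-3\delta .$$
The point $2\bar\lambda-\lambda$ lies in $K(V^\circ)$, so $Q(d,2\bar\lambda-\lambda)\le\delta$ by Lemma 3.4(i). Therefore $Q(d,\lambda)\ge-7\delta$ and $\psi(d)-Q(d,\lambda)\le2\kappa$.

Since $w\perp Y$, passing from $d$ to $d+w$ changes $Q(\cdot,\lambda')-Q(\cdot,\lambda)$ by
$$\langle(H(\lambda')-H(\lambda))(d+w/2),w\rangle\le3\kappa$$
for every $\lambda'\in\Lambda$. Thus (S) holds. ∎

### 3.2 Worst-case complexity for KKT residuals

We first show that gradients suffice to supply the products.

**Lemma 3.6.** *Under Assumption 2.1, let $\phi(x)\le\phi(x^0)$. With one evaluation per product, Algorithm 2 can be run on an admissible subproblem satisfying $\|H-H^x\|\le\delta/8$ on $\Lambda$.*

*Proof.* The bounds on $b$ and $g$ follow from the choice of $\Gamma$, and $\|H^x\|\le\kappa/16$. Let $\bar N=\lfloor640P^4\sqrt\kappa\rfloor$. We may assume that products are requested with orthonormal vectors $v_1,v_2,\dots$. Let $\Pi_j$ project onto the span of the first $j$ of them.

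A forward difference of gradients with a sufficiently small step gives an affine map $y_j(\lambda)=H^x(\lambda)v_j+e_j(\lambda)$, with $\|e_j\|\le\delta/(24\bar N)$ on $\Lambda$. Answer the $j$th request by
$$(I-\Pi_{j-1})y_j+\sum_{i<j}\langle y_i,v_j\rangle v_i .$$
The first $\bar N$ answers, or all answers if there are fewer, are the exact products of the symmetric matrix
$$H=H^x+\sum_j\Big[(I-\Pi_j)e_jv_j^T+v_je_j^T(I-\Pi_j)+\langle e_j,v_j\rangle v_jv_j^T\Big].$$
This matrix is affine in $\lambda$ and lies within $\delta/8$ of $H^x$. The subproblem is therefore admissible, and by Theorem 3.5 no further request is made. ∎

**Theorem 3.7.** *Under Assumption 2.1, Algorithm 1 returns an $\epsilon$-stationary pair after at most*
$$CP^6\big(\Delta L^{3/4}\epsilon^{-7/4}+(L/\epsilon)^{1/4}\big)$$
*evaluations. For fixed $\Delta$, $L$ and $G$, the following statements hold.*

*(i) For every $q\ge1$, the number of evaluations is $\tilde O\big((m+1)^{3q+18}\epsilon^{-7/4-3/q}\big)$.*

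*(ii) For $m\le1/\epsilon$ and a suitable $q$, it is $\epsilon^{-7/4}\exp\big(O(\sqrt{\log(m+1)\log(1/\epsilon)})\big)$.*

*(iii) For fixed $m$ and a suitable $q$, it is $O\big(\epsilon^{-7/4}\log^{3m+6}(1/\epsilon)\big)$.*

*Proof.* We have $2Lr^2/\epsilon=\delta/8$. For $d\in\mathbb B_2$ and $\lambda\in\Lambda$, Taylor's theorem and Lemma 3.6 give
$$\Big|\tfrac2{\epsilon r}\big(\mathcal L(x+rd,\lambda)-\phi(x)\big)-Q(d,\lambda)\Big|\le\tfrac\delta2,\qquad\Big\|\tfrac2\epsilon\nabla\mathcal L(x+rd,\lambda)-\nabla Q(d,\lambda)\Big\|\le\tfrac\delta2 .$$
In case (S) we obtain $E_{opt}\le\frac\epsilon2(1+\delta)\le\epsilon$ and $E_c\le\frac{\epsilon r}2(5\kappa+\delta)\le\epsilon$.

In case (D), $\phi$ decreases by at least $\epsilon r\delta/4$. So there are at most $1+C\kappa P^{3/2}\Delta/\epsilon$ iterations. Each costs at most $CP^4\sqrt\kappa$ evaluations, which proves the general bound.

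By (1), $P=O(A\log(A\Gamma))$ with $A=(m+1)^3\theta^{-2}\sqrt{N_q}$. Part (i) follows from $N_q\le(m+1)^q$ and $\theta^{-2}\le4\kappa^{1/q}$. For (ii), take $q=\lceil\sqrt{\log(1/\epsilon)/\log(m+1)}\,\rceil$. For (iii), take $q=1+\lceil\log_2\kappa\rceil$. Then $\theta=\frac12$ and $P=O(\log^{1+m/2}(1/\epsilon))$. ∎

### 3.3 Complexity of constraint violation

Halving the penalty parameter controls the feasibility residuals as well.

**Corollary 3.8.** *Suppose that Assumption 2.1 holds with the bound $G$ valid on all of $\mathbb R^n$, and that $|f|\le G$. Run Algorithm 1 for $\rho=1,\frac12,\frac14,\dots$. Stop at the first output $(x,\lambda)$ for which some $\nu\in\Lambda$ has $E_{fea}(x,\nu)\le2\epsilon$ and $E_c(x,\nu)\le2\epsilon$.*

*(i) At most $1+\lceil\log_2(G/\epsilon)\rceil$ runs are needed, each with $\Delta=3G$. All four residuals are at most $2\epsilon$ at the final point.*

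*(ii) Suppose there is $\sigma>2\epsilon$ such that $E_{fea}(y,\nu)\ge\sigma$ whenever $v(y)>0$, $\nu\in\Lambda$ and $E_c(y,\nu)\le v(y)/2$. Then $v(x)<4\epsilon$, and the final $\rho$ is at least $\min\{1,\sigma/(4G)\}$.*

*Proof.* Each output satisfies $E_{fea}(x,\lambda)\le\epsilon+\rho G$. So $\nu=\lambda$ passes the test once $\rho\le\epsilon/G$, which gives (i).

For (ii), $v(x)\ge4\epsilon$ at termination would force $E_{fea}(x,\nu)\ge\sigma>2\epsilon$, a contradiction. If a run fails the test, then $\nu=0$ fails, so $v(x)>2\epsilon\ge2E_c(x,\lambda)$. Hence $\sigma\le\epsilon+\rho G$, and that run had $\rho\ge\sigma/(2G)$. ∎

The corresponding bound on $v$ in [14, §3.4] is local and assumes strict complementarity. Part (ii) is global and uses only the stated regularity of $v$.

## 4. A Matching Lower Bound for Smoother Problems

In this section $\rho=1$, and there is one constraint, either $c=0$ or $c\le0$. The parameters of §§2–3 are no longer used.

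The constraint confines some variables to a sphere of radius about $\sqrt\epsilon$. On that sphere, mass must pass through a sequence of cells with decreasing Hessian entries. A cubic term prevents stationarity on the way, and a quadratic chain in each cell slows its discovery. Memory variables join many such sequences while keeping the Hessian bounded.

### 4.1 The test problems

Let $\epsilon$ be smaller than a suitable absolute constant, and set
$$\eta=400,\quad w=\eta^4,\quad T=\lfloor(100\epsilon)^{-1/4}w^{-1/2}\rfloor,\quad h=\frac1{wT^2},\quad N=\frac7h .$$
Then $10\sqrt\epsilon\le h\le40\sqrt\epsilon$. Fix nondecreasing $C^\infty$ functions with the following properties.

- $\sigma_1=0$ on $(-\infty,1]$ and $\sigma_1=1$ on $[2,\infty)$.
- $0\le\sigma_2\le1$, the derivative $\sigma_2'$ has compact support, and $\sigma_2'\ge\frac14$ on $[-1,1]$.
- $\sigma_3(0)=\sigma_3'(0)=0$, and $\sigma_3$ is affine on $(-\infty,-1]$ and constant on $[3,\infty)$. Moreover $\sigma_3'\ge1+18\sigma_1'$ on $(-\infty,-1]\cup[1,2]$.

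Let $a=1/(24\eta\sqrt{2w})$. Fix a smooth, concave, nondecreasing function $\gamma$ that is the identity on $[0,a]$ and constant on $[2a,\infty)$. For a vector $X$, write $\tilde X=\gamma(\|X\|)X/\|X\|$, with $\tilde0=0$.

There are $S$ *stages* $j=1,\dots,S$. Stage $j$ has a memory variable $t_j$ and *cells* $i=0,\dots,N$. Each cell has variables $s_i,z_{i,1},\dots,z_{i,T-1},y_i$, where we omit the stage index. Let $X_j$ collect the $s_i$ and $y_i$ of stage $j$. Use the conventions
$$z_{i,0}=s_i/\sqrt T,\qquad z_{i,T}=y_i/\sqrt T,\qquad t_0=3,\qquad t_{S+1}=0 .$$
Define
$$A_j=\sigma_1(t_{j-1})(1-\sigma_1(t_j)),\qquad\chi_i=(ih-6)_+,\qquad J(l)=(1-|l|/w)_+,$$
$$d_{j,i}=8-ih-\chi_i\sigma_2(t_j)+8(1-A_j)\ge0,$$
$$R_j(X,t)=\tfrac12\sum_id_{j,i}(s_i^2+y_i^2)-\eta\sum_{i,l}J(i-l)s_iy_l^2-\eta h^2A_j\sum_{i\le5/h}s_i .$$
The objective and the constraint are
$$f=\sum_{j=1}^S\Big[\tfrac12\|X_j\|^2+R_j(\tilde X_j,t)+\tfrac12\sum_i\sum_{l=1}^T(z_{i,l}-z_{i,l-1})^2-h^2\sigma_3(t_j)-h^2\sigma_2(t_j)\sigma_1(t_{j+1})\Big],$$
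$$c=4\Big(h^2-\sum_j\|X_j\|^2\Big).$$

The cubic term of $R_j(X,t)$ is bounded by $\eta\sqrt{2w}\|X\|^3$. With $\ell=3\eta h^{3/2}$, the terms of $R_j(\tilde X_j,t)$ therefore satisfy
$$|\text{cubic term}|\le\tfrac1{12}\|X_j\|^2,\qquad|\text{linear term}|\le\ell\|X_j\|.\tag{7}$$

### 4.2 Worst-case complexity of deterministic methods

**Lemma 4.1.** *No pair $(x,\lambda)$ with $t_S=0$ is $\epsilon$-stationary.*

*Proof.* Suppose such a pair is $\epsilon$-stationary. For either type of constraint, $E_c\le\epsilon$ implies
$$(1-\lambda)c_+\le\epsilon,\qquad\lambda(-c)_+\le\epsilon.\tag{8}$$

Extend a variation of $(s_i,y_i)$ to the chain by linear interpolation between $z_{i,0}$ and $z_{i,T}$. This extension has operator norm at most $\sqrt2$. Along it, the chain term has the same derivative as $(s_i-y_i)^2/(2T^2)$. Let $r_j$ be the gradient of $\mathcal L$ in $X_j$ after every chain term is replaced by this expression. Then $\sum_j\|r_j\|^2\le2\epsilon^2$.

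*Step 1: $\|X_j\|^2\le2h^2$ for all $j$.* For $\lambda>\frac1{16}$ this follows from (8). Now let $\lambda\le\frac1{16}$. The derivative along $X$ of a term of degree $e$ in $\tilde X$ equals that term times $e\|X\|\gamma'(\|X\|)/\gamma(\|X\|)$, a factor in $[0,e]$. So (7) gives
$$\langle r_j,X_j\rangle\ge\tfrac14\|X_j\|^2-\ell\|X_j\| .$$
Hence $\|X_j\|\le4(2\epsilon+\ell)\le h$. In both cases $\tilde X_j=X_j$ near $x$.

*Step 2: exactly one stage is active.* By Step 1, the coefficient of each $A_j$ in $f$ is at most $9h^2$ in absolute value. Consequently,
$$\epsilon\ge-\partial_{t_j}f\ge h^2(\sigma_3'-18\sigma_1')(t_j)+\sigma_2'(t_j)\Big[h^2\sigma_1(t_{j+1})+\tfrac12\sum_i\chi_i(s_i^2+y_i^2)\Big].$$
Thus each $t_j$ lies in $(-1,1)$ or in $(2,\infty)$. Also, $t_j\in(-1,1)$ excludes $t_{j+1}>2$. Since $t_0=3$ and $t_S=0$, one stage has $A_j=1$ and all others have $A_j=0$. In the active stage,
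$$\sum_i\chi_i(s_i^2+y_i^2)\le8\epsilon\le0.08h^2.\tag{9}$$
In the other stages $1+d_{j,i}-8\lambda\ge1$, so $\|X_j\|\le\frac43\|r_j\|$ by (7). These stages contribute at most $4\epsilon^2$ to $\sum_j\|X_j\|^2$.

*Step 3: the equations of the active stage.* From now on, $s_i$ and $y_i$ denote the variables of the active stage $j$ divided by $h$. Then $\sum_i(s_i^2+y_i^2)\le2$. Up to an error of norm at most $1$,
$$\begin{pmatrix}a_i+w&-w\\-w&a_i+w-b_i\end{pmatrix}\begin{pmatrix}s_i\\y_i\end{pmatrix}=\begin{pmatrix}F_i\\0\end{pmatrix},$$
where
$$a_i=\frac{1+d_{j,i}-8\lambda}h,\qquad b_i=2\eta\sum_lJ(i-l)s_l,\qquad F_i=\eta\sum_lJ(i-l)y_l^2+\eta\mathbf 1_{\{i\le5/h\}}.$$
We have $a_i-a_{i+1}\in[1,2]$, $a_0\ge w$ and $0\le F_i\le3\eta$. The Cauchy–Schwarz inequality gives
$$|b_i|\le4\eta\sqrt w\le w/2,\qquad|b_i-b_{i+1}|\le4\eta/\sqrt w\le\tfrac12 .$$

Let $\mu_i^-<\mu_i^+$ be the eigenvalues of the matrix. They differ by at least $2w$. By Weyl's inequality,
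$$\mu_i^\pm-\mu_{i+1}^\pm\in[\tfrac12,\tfrac52],\qquad|\mu_i^--a_i|\le w/2,\qquad\mu_0^\pm>0.\tag{10}$$
The two components of an eigenvector have absolute ratio $|b_i/2\pm\sqrt{w^2+b_i^2/4}|/w\in[\frac23,\frac32]$. So both components of a unit eigenvector are at least $\frac12$ in absolute value.

Let $u_i^\pm$ be the coordinates of $(s_i,y_i)$ in this orthonormal eigenbasis. Then $F_i/2-1\le|\mu_i^\pm u_i^\pm|\le4\eta$. Since $|u_i^\pm|\le\sqrt2$, for either sign we obtain
$$|\mu_i^\pm|\le2\quad\Longrightarrow\quad F_i<8.\tag{11}$$

*Step 4: the case $\lambda\ge\frac34$.* Here $a_{5/h}\le-2w$. By (10), $\mu_i^-$ changes sign on $0\le i\le5/h$, so $|\mu_i^-|\le2$ for some such $i$. But $F_i\ge\eta$ there, which contradicts (11).

*Step 5: the case $\lambda<\frac34$.* By (8) and Step 2, $\sum_i(s_i^2+y_i^2)\ge0.9$. The sets $I^\pm=\{i:|\mu_i^\pm|\le w/8\}$ are disjoint intervals of diameter at most $w/2$. By (10),
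$$\sum_\pm\sum_{i\notin I^\pm}(u_i^\pm)^2\le64\eta^2\sum_{l\ge0}\Big(\frac w8+\frac l2\Big)^{-2}\le\frac{1088\eta^2}w<0.01 .$$
For one of the two signs, which we now fix and omit, $\sum_{i\in I}u_i^2\ge0.44$. On $I$, the coordinates of the other sign have norm at most $0.1$. Hence
$$\Big(\sum_{i\in I}y_i^2\Big)^{1/2}\ge\tfrac12\sqrt{0.44}-0.1\ge\tfrac15 .$$
Since $J(i-l)\ge\frac12$ for $i,l\in I$, we get $F_i\ge\eta/50=8$ on $I$.

By (11), no index has $|\mu_i|\le2$. By (10), the sequence $\mu_i$ is then positive and decreasing, so $N\in I$. Thus $\chi_i\ge1-wh/2\ge\frac12$ on $I$. The left side of (9) is therefore at least $0.22h^2$, a contradiction. ∎

**Theorem 4.2.** *For every integer $p\ge2$ there is $c_p>0$ with the following property. Let $L\ge1$, $\Delta>0$ and $0<\epsilon\le c_p\min\{L,\Delta\}$. For every deterministic first-order method, there is a $C^\infty$ problem with one constraint, of either prescribed type, such that the following statements hold.*

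*(i) $\|D^ef\|+\|D^ec\|\le L$ everywhere, for $2\le e\le p+1$.*

*(ii) Assumption 2.1 holds with $\rho=1$, $x^0=0$, and $G$ depending only on $p$, $L$ and $\Delta$.*

*(iii) The method needs at least $c_p\Delta L^{3/4}\epsilon^{-7/4}$ evaluations to find an $\epsilon$-stationary pair.*

*Proof.* We first treat the problem of §4.1 and then rescale it.

*Smoothness.* The function $R_j$ is a polynomial in $X$. Its coefficient tensors and their derivatives in $t$ have operator norms bounded independently of $\epsilon$. The map $X\mapsto\tilde X$ is bounded and has dimension-free derivative bounds. The chain terms have Hessian of norm at most $4$. Each variable occurs in at most three summands of $f$. Hence $\|D^ef\|+\|D^ec\|\le C_p$ for $2\le e\le p+1$, with $C_p$ independent of $\epsilon$ and $S$.

*Initial gap.* We have $f(0)=0$, and (7) gives $f\ge\frac14\sum_j\|X_j\|^2-Ch^2S$. So $\phi(0)-\inf\phi\le Ch^2S$. On the level set of $\phi$, both $\sum_j\|X_j\|^2$ and $f-\inf f$ are at most $Ch^2S$. This bounds $|c|$ and $\|\nabla c\|$ there. It also bounds $\|\nabla f\|$, since $\|\nabla f\|^2\le2C_p(f-\inf f)$.

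*Speed of discovery.* Assign the level $jT^3$ to $t_j$. In stage $j$, assign to $s_i$ the level
$$(j-1)T^3+1+(T+1)\big\lceil(i-5/h)_+/w\big\rceil ,$$
and assign the next $T$ levels to $z_{i,1},\dots,z_{i,T-1},y_i$. At a coordinate whose value is zero, the partial derivative of $c$ vanishes. That of $f$ can be nonzero only in the following cases.

- A neighbor in its chain is nonzero.
- The coordinate is $s_i$, and $y_l\ne0$ for some $l$ with $|i-l|<w$.
- The coordinate is $s_i$ with $i\le5/h$, and $t_{j-1}>1$.
- The coordinate is $t_j$, and either $t_{j+1}>1$ or a cell $i>6/h$ of stage $j$ is nonzero. These variables have levels above $jT^3$.

Hence, if $x$ is supported on levels at most $l$, then $\nabla f(x)$ and $\nabla c(x)$ are supported on levels at most $l+1$.

Now apply the resisting oracle of [4]. Present $f(U^Tx)$ and $c(U^Tx)$ in a sufficiently large dimension, where $U$ has orthonormal columns. When the query $x^l$ is made, choose the columns of level $l+1$ orthogonal to $x^0,\dots,x^l$ and to all earlier columns. Later columns are also chosen orthogonal to these queries.

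Then $U^Tx^l$ is supported on levels at most $l$, and the answer uses only columns already chosen. Count the output as a further query. Its coordinate $t_S$ vanishes unless at least $ST^3$ evaluations precede it. The residuals are unchanged by $U$, so Lemma 4.1 shows that $ST^3$ evaluations are necessary.

*Scaling.* Let $\alpha=L/C_p$. Carry out the construction for the tolerance $\epsilon/\alpha$, with $S=\lfloor\Delta/(C\alpha h^2)\rfloor$. For small $c_p$ this tolerance is small enough, and $S\ge1$. Multiply $f$ and $c$ by $\alpha$. Then (i) and (ii) hold. Moreover, $S$ is of order $\Delta/\epsilon$ and $T^3$ is of order $(\alpha/\epsilon)^{3/4}$, which gives (iii). ∎

Adding constraints that vanish identically extends Theorem 4.2 to every $m\ge1$. The lower bound matches the leading term of Theorem 3.7 in $\Delta$, $L$ and $\epsilon$, apart from the factor $P^6$.

## 5. Conclusion

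We have determined the exponent of the deterministic first-order evaluation complexity of the penalty KKT residuals without constraint qualifications. It equals $7/4$ whenever the derivatives up to some order $p\ge2$ are Lipschitz and $1\le m\le\epsilon^{-o(1)}$. This improves the exponent $2$ of [14], and it shows that one constraint already rules out the unconstrained exponent $5/3$.

We have not removed the logarithmic factors, treated randomized methods in the lower bound, or reached the exponent $7/4$ uniformly in $m$. An implementation with inexpensive subproblems also remains to be found.
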